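\documentclass[conference,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Gaussian Secure Source Coding: Which Disclosure Channels Make Gaussian Auxiliaries Optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the single-letter tradeoff between communication and secret key under causal disclosure, when the source, the reconstruction and the public variable have a fixed nondegenerate Gaussian law. We determine all pairs of disclosure channels for which Gaussian auxiliaries are optimal under every such law. Either nothing is disclosed about the reconstruction, or each channel turns shifts of a Gaussian input into exactly quadratic relative entropies. We give the tradeoff in these cases. For channels that act identically and independently on two or more coordinates, the quadratic condition holds if and only if the channel is equivalent to a Gaussian channel with fading known to the eavesdropper.
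\end{abstract}

\section{Introduction}

Distortion at an eavesdropper has served as a measure of secrecy since the work of Yamamoto \cite{yam}. Schieler and Cuff \cite{rdss} made this measure robust by letting the eavesdropper watch the past behavior of the system. In their model, a transmitter describes an i.i.d.\ source $X^n$ at rate $R$, using secret key of rate $R_0$, and a receiver produces $Y^n$. The eavesdropper sees the message, together with the past outputs of two memoryless disclosure channels $W_x=P_{D_x|X}$ and $W_y=P_{D_y|Y}$. For finite alphabets, the achievable rates and payoffs $\Pi$ are those satisfying
\begin{align}
R&\ge I(X;U,V),\label{r1}\\
R_0&\ge I(D_x,D_y;V|U),\label{r2}\\
\Pi&\le\min_{z(\cdot)}\E[\pi(X,Y,z(U))]\label{r3}
\end{align}
for some Markov chain $D_x-X-(U,V)-Y-D_y$ \cite[Theorem 1]{rdss}. Here $U$ is public, and the key protects $V$.

Satpathy and Cuff \cite{sc} fixed a Gaussian $P_{X,Y,U}$, which settles \eqref{r3}, and asked whether Gaussian $V$ gives the best tradeoff between \eqref{r1} and \eqref{r2}. They proved that it does when $D_y=\emptyset$, and when $(D_x,D_y)$ is $(\emptyset,Y)$ or $(X,Y)$. In each case the eavesdropper sees either all of $Y$ or none of it. The model of \cite{rdss}, however, allows any disclosure channel, and an eavesdropper's sensor may add noise, fade, or quantize.

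This paper decides, for every pair $(W_x,W_y)$, whether the conclusion of \cite{sc} holds for all nondegenerate Gaussian $P_{X,Y,U}$. No regularity is assumed of the channels. The conclusion extends to all linear Gaussian disclosures whose parameters are known to the eavesdropper, even if they are drawn at random independently of the input. It fails for every informative finite-valued disclosure of $Y$, and for every non-Gaussian additive noise on $Y$. For componentwise disclosures in dimension at least two, we obtain an explicit list of the channels for which it holds.

The closest earlier result is \cite[Theorem 1]{sc}, which builds on the evaluation of Wyner's common information \cite{wyner} for a Gaussian pair by Xu, Liu and Chen \cite{xlc}. Later work on Gaussian sources has gone in other directions. Charalambous and van Schuppen \cite{cvs} parametrize the Gaussian variables that make $X$ and $Y$ conditionally independent, and Sula and Gastpar \cite{sg} relax the conditional independence. Yu \cite{yu} determines the exact channel synthesis region, and Wang et al.\ \cite{wang} treat perception constraints with limited common randomness. We know of no earlier evaluation of \eqref{r1}--\eqref{r2} for Gaussian sources with a noisy disclosure of $Y$.

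Our converse uses a variational lower bound on mutual information \cite{ba}, as in the worst additive noise lemma \cite{dc}. Most of the work lies in the opposite direction, where a Gaussian auxiliary must be perturbed while both $P_{X,Y}$ and the Markov chain are preserved exactly. Abbe and Zheng \cite{az} used Hermite perturbations to disprove Gaussian optimality in channel problems, and optimality in Wyner's finite-alphabet problem has been studied through duality \cite{wit,bjlp}. Our perturbation moves a product measure between two values of the auxiliary. The explicit list then comes from a calculation with posterior cumulants.

\section{Notation}

Logarithms are natural, and $\KL(\cdot\|\cdot)$ is relative entropy. Channel outputs and auxiliaries take values in standard Borel spaces. A channel $W$ with input law $P$ has output law $WP$. For channel inputs, ``a.e.'' refers to Lebesgue measure.

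A \emph{Gaussian source} is a jointly Gaussian triple $(X,Y,U)$ with $X,Y\in\R^d$, arbitrary means, and
\[
\Sigma:=\Cov((X,Y)|U)\succ0.
\]
The means and covariances of $X$ and $Y$ are $\mu_x,\mu_y,\Sigma_X,\Sigma_Y$. A variable $V$ is \emph{admissible} if $X-(U,V)-Y$. The set of $(R,R_0)\in\R^2$ satisfying \eqref{r1}--\eqref{r2} for some admissible $V$ is $\cR$. Restricting to vectors $V$ jointly Gaussian with $(X,Y,U)$ gives $\cR_G$.

For a channel $W$ with input in $\R^d$ and $K\succ0$, let
\[
\Delta_K(m,m'):=\KL\big(W\No(m,K)\,\|\,W\No(m',K)\big).
\]
We call $W$ \emph{quadratic} if for every $K\succ0$ there is a symmetric matrix $J_K$ such that
\begin{equation}
\Delta_K(m,m')=\tfrac12(m-m')^TJ_K(m-m')\qquad\text{for all }m,m'\in\R^d.\label{quad}
\end{equation}
We call $W$ \emph{useless} if $W(\cdot|y)$ is the same for a.e.\ $y$. Recall that the Gaussian location family is complete: a function with integral zero under $\No(m,K)$ for every $m$ vanishes a.e. Hence $W$ is useless as soon as $\Delta_K\equiv0$ for one $K$. Two channels are \emph{equivalent}, in the sense of Blackwell, if each is obtained from the other by processing the output, for a.e.\ input. Equivalent channels have the same $\Delta_K$.

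A \emph{fading channel} maps $y$ to $(H,G,Hy+GZ)$. Here $Z$ is standard Gaussian, and $(H,G)$ is a pair of random matrices drawn independently of $Z$ and of the input. Such a channel is quadratic, with $J_K=\E[H^T(HKH^T+GG^T)^+H]$, where $^+$ denotes the pseudoinverse.

Finally, for $0\preceq K\preceq\Sigma_Y$, write $Y=M+N$ with independent $M\sim\No(\mu_y,\Sigma_Y-K)$ and $N\sim\No(0,K)$, and set $\Gamma_y(K):=I(D_y;M)$. Define $\Gamma_x$ in the same way from $X$ and $W_x$.

\section{Main Result}

\begin{theorem}\label{main}
Let $d\ge1$, and let $W_x,W_y$ be arbitrary channels with inputs in $\R^d$. The following are equivalent.
\begin{itemize}
\item[(a)] $\cR=\cR_G$ for every Gaussian source.
\item[(b)] $\cR$ lies in the closed convex hull of $\cR_G$ for every Gaussian source with constant $U$.
\item[(c)] $W_y$ is useless, or both $W_x$ and $W_y$ are quadratic.
\end{itemize}
If $W_y$ is useless, then $V=Y$ minimizes both rates. If both channels are quadratic, then $\cR$ is the union of the regions
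\begin{align}
R&\ge\frac12\log\frac{\det\Sigma_X}{\det K_x},\label{reg1}\\
R_0&\ge\Gamma_x(K_x)+\Gamma_y(K_y)-I(D_x;D_y)-I(D_x,D_y;U)\label{reg2}
\end{align}
over $0\preceq\diag(K_x,K_y)\preceq\Sigma$.
\end{theorem}

When the same scalar channel is applied independently to each coordinate, condition (c) can be solved explicitly.

\begin{theorem}\label{list}
Let $d\ge2$, $W_x=w_x^{\otimes d}$ and $W_y=w_y^{\otimes d}$, where $w_x,w_y$ are arbitrary channels with real input. Then $\cR=\cR_G$ for every Gaussian source if and only if $w_y$ is useless, or each of $w_x,w_y$ is equivalent to a channel of the form
\begin{equation}
y\longmapsto\big(\eta,\ \sqrt\eta\,y+\sqrt{1-\eta}\,Z\big),\label{scalar}
\end{equation}
where $Z\sim\No(0,1)$, and $\eta\in[0,1]$ is drawn independently of $Z$ and of the input.
\end{theorem}

\subsection{Interpretation}

The three cases of \cite{sc} are instances of (c), since the empty and identity channels are fading channels. So are noisy linear measurements, noiseless projections and random erasures. For all of them the tradeoff is a convex program.

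\begin{corollary}\label{fad}
Let $W_x,W_y$ be fading channels. Put $H=\diag(H_x,H_y)$ and $G=\diag(G_x,G_y)$, and delete redundant outputs so that $[H\ G]$ has full row rank. For every Gaussian source, $\cR$ is the union of the regions
\[
R\ge\frac12\log\frac{\det\Sigma_X}{\det K_x},\qquad
R_0\ge\frac12\E\log\frac{\det(H\Sigma H^T+GG^T)}{\det(HKH^T+GG^T)}
\]
over $0\preceq K=\diag(K_x,K_y)\preceq\Sigma$. The equality $\cR=\cR_G$ also holds when $\Sigma$ is singular.
\end{corollary}

For example, let $U$ be constant and let $X,Y$ be standard scalar Gaussians with correlation $\rho\in(0,1)$. For $a\in[\rho^2,1]$, let $V_a$ be the admissible standard Gaussian variable with $\E[X|V_a]=\sqrt a\,V_a$ and $\E[Y|V_a]=(\rho/\sqrt a)V_a$. Under \eqref{scalar} with constants $\eta_x,\eta_y$, these variables exhaust the region:
\[
R\ge\frac12\log\frac1{1-a},\qquad
R_0\ge\frac12\log\frac{1-\eta_x\eta_y\rho^2}{(1-\eta_xa)(1-\eta_y\rho^2/a)}.
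\]
The curves of \cite{sc} correspond to $\eta_x,\eta_y\in\{0,1\}$. The two rates can be minimized together exactly when $\eta_y\le\rho^2\eta_x$.

When (c) fails, (b) shows that time sharing does not restore Gaussian optimality. Theorem \ref{main} exhibits the failure for some source. For a quantizer, such as the sign of $Y$, we have $\cR\ne\cR_G$ at every correlation.

\begin{corollary}\label{quant}
For the scalar source above, let $D_x=\emptyset$, and let $W_y$ have finitely many outputs and not be useless. For every $a\in(\rho^2,1)$, some admissible $V$ has both rates strictly smaller than those of $V_a$. No Gaussian $V$ does.
\end{corollary}

The next result tests \eqref{quad} without a product structure. Its last part shows that ``quadratic'' cannot be replaced by ``equivalent to a fading channel'' in Theorem \ref{main}.

\begin{proposition}\label{ex}
(i) For any $d\ge1$, a channel with finitely many outputs is quadratic only if it is useless. (ii) For any $d\ge1$, an additive channel $y\mapsto y+N$ is quadratic if and only if $N$ is Gaussian, possibly degenerate. (iii) For $d=3$, some quadratic channel is not equivalent to any fading channel.
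\end{proposition}

We do not know whether an example as in (iii) exists for $d\le2$.

\section{Proof}

If $W_y$ is useless, then $V=Y$ minimizes both rates by data processing, as observed in \cite{sc}. In general, the chain $D_x-(U,V)-D_y$ gives
\begin{equation}
I(D_x,D_y;V|U)=I(D_x;U,V)+I(D_y;U,V)-I(D_x;D_y)-I(D_x,D_y;U).\label{split}
\end{equation}
The last two terms do not depend on $V$, and they are finite because $\Sigma\succ0$.

Sections \ref{s:ach} and \ref{s:conv} prove \eqref{reg1}--\eqref{reg2}, and with them (c)$\Rightarrow$(a). The implication (a)$\Rightarrow$(b) is trivial. Sections \ref{s:pert} and \ref{s:nec} prove (b)$\Rightarrow$(c). The remaining statements are proved in Sections \ref{s:list} and \ref{s:ex}.

\subsection{Achievability Proof}\label{s:ach}

Given $0\preceq K=\diag(K_x,K_y)\preceq\Sigma$, write
\begin{equation}
(X,Y)=\E[(X,Y)|U]+V+(N_x,N_y),\label{constr}
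\end{equation}
where $U$, $V\sim\No(0,\Sigma-K)$, $N_x\sim\No(0,K_x)$ and $N_y\sim\No(0,K_y)$ are independent. This $V$ is Gaussian and admissible. The conditional law of $X$ depends on $(U,V)$ only through $X-N_x$, so $I(D_x;U,V)=\Gamma_x(K_x)$. Likewise $I(D_y;U,V)=\Gamma_y(K_y)$. By \eqref{split}, $V$ attains \eqref{reg1}--\eqref{reg2}.

\subsection{Converse Proof}\label{s:conv}

Fix a channel $W$ and $K\succ0$. Let $\nu_z$ be the posterior of an input $\No(0,K)$ given the output $z$. The density of $W\No(m,K)$ with respect to $W\No(0,K)$ is
\[
r_m(z)=\int\exp\big(m^TK^{-1}y-\tfrac12m^TK^{-1}m\big)\,\nu_z(dy).
\]

\begin{lemma}\label{point}
If $W$ is quadratic, then for a.e.\ $y$, simultaneously for all $m$,
\begin{equation}
\int\log r_m(z)\,W(dz|y)=m^TJ_Ky-\tfrac12m^TJ_Km.\label{pt}
\end{equation}
\end{lemma}

\begin{proof}
Fix $m$. The function $\log r_m=\log r_{m'}-\log(r_{m'}/r_m)$ is integrable under $W\No(m',K)$, with integral
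\[
\Delta_K(m',0)-\Delta_K(m',m)=m^TJ_Km'-\tfrac12m^TJ_Km.
\]
So the two sides of \eqref{pt} have the same mean under every $\No(m',K)$, and by completeness they agree a.e. Discard the null sets for all rational $m$. The function $m\mapsto\log r_m(z)+\frac12m^TK^{-1}m$ is convex. On a cube, its absolute value is therefore bounded by a fixed linear combination of its absolute values at the vertices and the center. Dominated convergence extends \eqref{pt} to all $m$.
\end{proof}

\begin{lemma}\label{extr}
Let $W_y$ be quadratic, $T-Y-D_y$ and $K=\E\Cov(Y|T)$. Then $I(D_y;T)\ge\Gamma_y(K)$.
\end{lemma}

\begin{proof}
Write $W=W_y$, $D=D_y$ and $M=\E[Y|T]$, and suppose first that $K\succ0$. The number $\gamma=\KL(P_D\|W\No(0,K))$ is finite by data processing. Let $\hat y(z)$ be the mean of $\nu_z$. By Jensen's inequality, $e^{\delta|\hat y|^2}$ is integrable under $W\No(0,K)$ for small $\delta>0$. Since $\gamma<\infty$, the Donsker--Varadhan inequality gives $\E|\hat y(D)|^2<\infty$. Jensen's inequality also gives
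\[
\log r_M(D)\ge M^TK^{-1}\hat y(D)-\tfrac12M^TK^{-1}M,
\]
and the right side is integrable. We may therefore condition on $(Y,M)$ and use Lemma \ref{point}:
\[
\E\log r_M(D)=\E\big[M^TJ_KY-\tfrac12M^TJ_KM\big]=\tfrac12\tr\big(J_K(\Sigma_Y-K+\mu_y\mu_y^T)\big).
\]
Next,
\[
I(D;T)+\gamma=\E\,\KL(P_{D|T}\|W\No(0,K))=\E\,\KL(P_{D|T}\|W\No(M,K))+\E\log r_M(D).
\]
Both $\gamma$ and $\E\log r_M(D)$ depend on $T$ only through $K$. The last relative entropy is nonnegative, and it vanishes for the Gaussian variable that defines $\Gamma_y(K)$. This proves the claim for $K\succ0$.

For singular $K$, erase $T$ independently with probability $\epsilon$. The case just proved gives $I(D;T)\ge\Gamma_y(K_\epsilon)$, where $K_\epsilon=(1-\epsilon)K+\epsilon\Sigma_Y\succ0$. Let $M_0$ be the variable that defines $\Gamma_y(K)$, and let $M_0'$ be an independent copy. Put
\[
M_\epsilon=\mu_y+(1-\epsilon)(M_0-\mu_y)+\sqrt{\epsilon(1-\epsilon)}\,(M_0'-\mu_y).
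\]
Then $Y-M_\epsilon\sim\No(0,K_\epsilon)$ is independent of $M_\epsilon$, so $\Gamma_y(K_\epsilon)=I(D;M_\epsilon)$. Since $M_\epsilon\to M_0$, weak lower semicontinuity of mutual information gives $\liminf_{\epsilon\to0}\Gamma_y(K_\epsilon)\ge\Gamma_y(K)$.
\end{proof}

Let $V$ be admissible, and put $T=(U,V)$, $K_x=\E\Cov(X|T)$ and $K_y=\E\Cov(Y|T)$. Conditional independence and the law of total covariance give
\[
\diag(K_x,K_y)=\E\Cov((X,Y)|T)\preceq\Sigma.
\]
Apply Lemma \ref{extr} to $W_y$, to $W_x$, and to the identity channel on $X$. With \eqref{split}, this yields \eqref{reg1}--\eqref{reg2}.

\subsection{Perturbation}\label{s:pert}

In this subsection and the next, the channels are arbitrary and $U$ is constant. By \eqref{split}, minimizing $\lambda R+R_0$ over $\cR$, for $\lambda\ge0$, amounts to minimizing
\[
L_\lambda(V):=\lambda I(X;V)+I(D_x;V)+I(D_y;V).
\]
We first record a continuity property.

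\begin{lemma}\label{cont}
Let $P_n\to P$ and $P_n'\to P'$ in total variation. Suppose that $\chi^2(P_n\|P_n')$ and $\chi^2(P\|P')$ are bounded by a constant $C$. Then $\KL(WP_n\|WP_n')\to\KL(WP\|WP')$ for every channel $W$. In particular, $\Delta_K(m,m')$ is jointly continuous in $m$, $m'$ and $K\succ0$.
\end{lemma}

\begin{proof}
The hypotheses are preserved by $W$, so we may take $W$ to be the identity. For $\delta>0$, choose a continuous piecewise linear $f$, with finitely many pieces, such that $|r\log r-f(r)|\le\delta(1+r^2)$ on $[0,\infty)$. Each relative entropy is then within $\delta(2+C)$ of the corresponding integral $\int f(dP/dP')\,dP'$. This integral is a constant plus a finite linear combination of norms $\|P-r_jP'\|_1$, so it is continuous in total variation.
\end{proof}

Define
\[
\Psi_x(P\|P')=\lambda\KL(P\|P')+\KL(W_xP\|W_xP'),\qquad
\Psi_y(Q\|Q')=\KL(W_yQ\|W_yQ').
\]
With $F_x=\Psi_x(\cdot\|P_X)$ and $F_y=\Psi_y(\cdot\|P_Y)$, we have $L_\lambda(V)=\E[F_x(P_{X|V})+F_y(P_{Y|V})]$.

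\begin{lemma}\label{exch}
Let $V\sim\No(0,1)$. Given $V=v$, let $X$ and $Y$ be independent with laws $P_v=\No(\mu_x+vu_x,K_x)$ and $Q_v=\No(\mu_y+vu_y,K_y)$, where $u_x,u_y\in\R^d$ and $K_x,K_y\succ0$. If $V$ minimizes $L_\lambda$ among all admissible variables, then
\begin{equation}
\Psi_x(P_{v'}\|P_v)=\Psi_y(Q_v\|Q_{v'})\qquad\text{for all }v,v'\in\R.\label{bal}
\end{equation}
\end{lemma}

\begin{proof}
Fix $h\ne0$ and a compact interval $\mathcal I$ of length less than $|h|$. Let $\epsilon\ne0$ be small, of either sign.

\emph{Truncation.} Let $B$ be the centered ball of radius $\ell=(\log(1/|\epsilon|))^{2/3}$, and let $\xi=(1\{X\in B\},1\{Y\in B\})$. Each value of $\xi$ specifies a product set, so $(V,\xi)$ is admissible. We have $\Pr[\xi\ne(1,1)]\le e^{-c\ell^2}$ for some $c>0$. Thus the entropy of $\xi$ is $o(|\epsilon|)$, and
\[
L_\lambda(V,\xi)\le L_\lambda(V)+o(|\epsilon|).
\]
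On the event $\xi=(1,1)$, the variable $V$ has sub-probability density $p(v)=\varphi(v)P_v(B)Q_v(B)$, where $\varphi$ is the standard normal density. The conditional laws are $\bar P_v=P_v(\cdot|B)$ and $\bar Q_v=Q_v(\cdot|B)$. Uniformly for $v,v'\in\mathcal I\cup(\mathcal I+h)$, the weight $p(v)$ is bounded away from zero, and
\begin{equation}
\chi^2(\bar P_{v'}\|\bar P_v)=O(1),\qquad \frac{d\bar P_{v'}}{d\bar P_v}\le e^{O(\ell)}=o(1/|\epsilon|).\label{lr}
\end{equation}
The same bounds hold for $\bar Q$.

\emph{Exchange.} For $v\in\mathcal I$, put $v'=v+h$, $p=p(v)$, $p'=p(v')$, and
\[
\tilde P=\frac{p\bar P_v+\epsilon\bar P_{v'}}{p+\epsilon},\qquad
\tilde Q=\frac{p'\bar Q_{v'}-\epsilon\bar Q_v}{p'-\epsilon}.
\]
These are probability measures by \eqref{lr}, and
\[
(p+\epsilon)\,\tilde P\otimes\bar Q_v+(p'-\epsilon)\,\bar P_{v'}\otimes\tilde Q
=p\,\bar P_v\otimes\bar Q_v+p'\,\bar P_{v'}\otimes\bar Q_{v'}.
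\]
For every $v\in\mathcal I$, replace the two weighted components on the right by those on the left. Leave all other components of $(V,\xi)$ unchanged. Since $\mathcal I$ and $\mathcal I+h$ are disjoint, this defines an admissible variable $V_\epsilon$ for the same $P_{X,Y}$.

\emph{Cost.} Write $\log(d\tilde P/dP_X)=\log(d\tilde P/d\bar P_v)+\log(d\bar P_v/dP_X)$. Doing the same at the channel outputs, and for $\tilde Q$, gives the identities
\begin{align*}
(p+\epsilon)F_x(\tilde P)&=pF_x(\bar P_v)+\epsilon\big[F_x(\bar P_{v'})-\Psi_x(\bar P_{v'}\|\bar P_v)\big]+(p+\epsilon)\Psi_x(\tilde P\|\bar P_v),\\
(p'-\epsilon)F_y(\tilde Q)&=p'F_y(\bar Q_{v'})-\epsilon\big[F_y(\bar Q_v)-\Psi_y(\bar Q_v\|\bar Q_{v'})\big]+(p'-\epsilon)\Psi_y(\tilde Q\|\bar Q_{v'}).
\end{align*}
The last term in each line is $O(\epsilon^2)$, by data processing, $\KL\le\chi^2$ and \eqref{lr}. The two unchanged factors have new weights, which adds $\epsilon F_y(\bar Q_v)-\epsilon F_x(\bar P_{v'})$ to the cost. Summing,
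\[
0\le L_\lambda(V_\epsilon)-L_\lambda(V)\le\epsilon\int_{\mathcal I}\big[\Psi_y(\bar Q_v\|\bar Q_{v+h})-\Psi_x(\bar P_{v+h}\|\bar P_v)\big]dv+o(|\epsilon|).
\]
By Lemma \ref{cont} and bounded convergence, the integral tends to the same integral without bars as $\epsilon\to0$. Since $\epsilon$ may have either sign, that limit is zero. Its integrand is continuous, and $\mathcal I$ is any short interval, so \eqref{bal} follows.
\end{proof}

\subsection{Necessity Proof}\label{s:nec}

Assume (b), and assume that $W_y$ is not useless. By (b), the infimum of $L_\lambda$ is unchanged when $V$ is required to be Gaussian. We apply this to weakly correlated sources.

Fix any $\mu_x,\mu_y$, any $\Sigma_X,\Sigma_Y\succ0$, and any $e,f\in\R^d$ with $e^T\Sigma_X^{-1}e=f^T\Sigma_Y^{-1}f=1$. With superscripts indicating the channel, put
\[
g_x(t,t')=\Delta^x_{\Sigma_X}(\mu_x+te,\mu_x+t'e),\qquad
g_y(t,t')=\Delta^y_{\Sigma_Y}(\mu_y+tf,\mu_y+t'f).
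\]
We claim that \emph{if $g_y\not\equiv0$, then $g_x$ and $g_y$ are both constant multiples of $(t-t')^2$}. To prove this, fix $\lambda>0$ and take the source with these marginals and cross-covariance $\rho ef^T$, where $0<\rho<1$.

\emph{Step 1: a scalar auxiliary suffices.} For $K\preceq K'$, the variable defining $\Gamma_x(K')$ is a degraded version of the one defining $\Gamma_x(K)$. So $\Gamma_x$ is nonincreasing. For $K\succ0$, the chain rule and data processing also give
\begin{equation}
0\le\Gamma_x(K)-\Gamma_x(K')\le\tfrac12\log(\det K'/\det K).\label{mono}
\end{equation}
The same holds for $\Gamma_y$.

Let $V$ be Gaussian and admissible, and let $C_x,C_y$ be the covariances of $\E[X|V]$ and $\E[Y|V]$. The cross-covariance of these two vectors is $\rho ef^T$. As in \cite[Lemma 1]{sc}, the Cauchy--Schwarz inequality gives
\[
\rho^2(u^Te)^2(w^Tf)^2\le(u^TC_xu)(w^TC_yw)\qquad\text{for all }u,w\in\R^d.
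\]
Let $\alpha\ge0$ be defined by $\alpha^2=\inf\{u^TC_xu:u^Te=1\}$. Since $C_x\preceq\Sigma_X$ and $C_y\preceq\Sigma_Y$, we have $\rho\le\alpha\le1$. With $\beta=\rho/\alpha$, it follows that $C_x\succeq\alpha^2ee^T$ and $C_y\succeq\beta^2ff^T$. Hence $L_\lambda(V)\ge\phi_x(\alpha)+\phi_y(\beta)$, where
\[
\phi_x(\alpha)=-\tfrac\lambda2\log(1-\alpha^2)+\Gamma_x(\Sigma_X-\alpha^2ee^T),\qquad
\phi_y(\beta)=\Gamma_y(\Sigma_Y-\beta^2ff^T).
\]
If $\alpha,\beta<1$ and $\alpha\beta=\rho$, this value is attained by the variable of Lemma \ref{exch} with
\[
u_x=\alpha e,\quad u_y=\beta f,\quad K_x=\Sigma_X-\alpha^2ee^T,\quad K_y=\Sigma_Y-\beta^2ff^T.
\]

\emph{Step 2: the minimum is interior.} The functions $\phi_x,\phi_y$ are nondecreasing and vanish at zero. By \eqref{mono}, they are continuous on $[0,1)$. Both are positive on $(0,1)$. This is clear for $\phi_x$. If $\phi_y(\beta)=0$, then $W_y\No(\mu_y+tf,\Sigma_Y-\beta^2ff^T)$ does not depend on $t$. Neither then do the mixtures $W_y\No(\mu_y+tf,\Sigma_Y)$, contrary to $g_y\not\equiv0$.

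For any $\delta\in(0,1)$ and all small $\rho$, we therefore have
\[
\phi_x(\sqrt\rho)+\phi_y(\sqrt\rho)<\min\{\phi_x(\delta),\phi_y(\delta)\}.
\]
So the minimum over $\alpha\beta=\rho$ is attained for small $\rho$, at a point that tends to $(0,0)$ as $\rho\to0$. By (b), the corresponding variable minimizes $L_\lambda$ among all admissible variables.

\emph{Step 3: two limits.} Put $\kappa=\alpha/\beta$ at this minimum, and take $v=t/\beta$ and $v'=t'/\beta$ in \eqref{bal}:
\[
\Delta^y_{K_y}(\mu_y+tf,\mu_y+t'f)=\frac{\lambda\kappa^2(t-t')^2}{2(1-\alpha^2)}+\Delta^x_{K_x}(\mu_x+\kappa t'e,\mu_x+\kappa te).
\]
By data processing, the left side is at most $(t-t')^2/(2(1-\beta^2))$. Thus, along some sequence $\rho\to0$, we have $\kappa\to\kappa_\lambda$ with $\lambda\kappa_\lambda^2\le1$. Lemma \ref{cont} gives
\begin{equation}
g_y(t,t')=\tfrac12\lambda\kappa_\lambda^2(t-t')^2+g_x(\kappa_\lambda t',\kappa_\lambda t)\qquad\text{for all }t,t'.\label{lim}
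\end{equation}
The last term lies between $0$ and $\kappa_\lambda^2(t-t')^2/2\le(t-t')^2/(2\lambda)$. Letting $\lambda\to\infty$ shows that $g_y$ is a multiple of $(t-t')^2$. Now take $\lambda=1$ in \eqref{lim}. Since $g_y\not\equiv0$, we have $\kappa_1>0$, and so $g_x$ is also a multiple of $(t-t')^2$. This proves the claim.

Every $g_y$ is thus a multiple of $(t-t')^2$, the case $g_y\equiv0$ being trivial. Since $W_y$ is not useless, some $g_y$ is nonzero, and it can be paired with every $g_x$. For both channels and every $K\succ0$, we conclude that $\Delta_K(m,m')$ is proportional to $|m-m'|^2$ on each affine line.

\emph{Step 4: from lines to $\R^d$.} Fix either channel, with input $Y\sim\No(m,K)$ and output $D$. Let $S=K^{-1}(Y-m)$ and $J(m)=\Cov(\E[S|D])$, so that $0\preceq J(m)\preceq K^{-1}$. The output likelihood ratio for a shift $h$ is
\[
r=\E\big[e^{h^TS-h^TK^{-1}h/2}\,\big|\,D\big]=1+h^T\E[S|D]+O(|h|^2)\quad\text{in }L^3.
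\]
On $[0,\infty)$, the quantity $|r\log r-(r-1)-\frac12(r-1)^2|$ is at most a constant times $|r-1|^3$. Hence $\Delta_K(m+h,m)=\frac12h^TJ(m)h+O(|h|^3)$. This identifies the constant on each line, at either endpoint:
\[
2\Delta_K(m,m')=(m-m')^TJ(m)(m-m')=(m-m')^TJ(m')(m-m').
\]
Take $m'=tu$, divide by $t^2$, and let $t\to\infty$. As $J$ is bounded, $u^TJ(m)u=\lim_tu^TJ(tu)u$, which does not depend on $m$. So $J$ is constant and \eqref{quad} holds. Theorem \ref{main} is proved.

\subsection{Componentwise Disclosure}\label{s:list}

A product of channels \eqref{scalar} is a fading channel, and $w^{\otimes d}$ is useless exactly when $w$ is. To prove Theorem \ref{list}, it remains to show that if $w^{\otimes d}$ is quadratic and $d\ge2$, then $w$ is equivalent to \eqref{scalar}.

Let $Y_1,\dots,Y_d$ be i.i.d.\ $\No(\mu,1)$, with outputs $D=(D_1,\dots,D_d)$. For $\tau\in\R^d$ and symmetric $A\prec\frac12I$, put
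\[
\Lambda(\tau,A)=\log\E\big[e^{\tau^TY+Y^TAY}\,\big|\,D\big].
\]
Tilting $P_Y$ by this exponential gives $\No(m(\tau),K)$, where $K=(I-2A)^{-1}$ and $m(\tau)$ is affine in $\tau$. By Bayes' rule, $\Lambda(\tau,A)-\Lambda(0,A)$ equals $\log r_{m(\tau)}(D)-\log r_{m(0)}(D)$ plus a nonrandom quadratic polynomial in $\tau$. Lemma \ref{point} therefore gives the following property.
\begin{itemize}
\item[(P)] For each $A$, $\E[\Lambda(\tau,A)-\Lambda(0,A)\,|\,Y]$ is almost surely a polynomial in $\tau$ of degree at most two, with nonrandom second-degree part.
\end{itemize}

We may differentiate $\E\Lambda$ and $\E[Y_1\Lambda]$ under the expectation, to any fixed order, near $A=0$. To see this, let $|\tau|\le\tau_0$, $\|A\|\le\delta$ and $\zeta=\tau_0|Y|+\delta|Y|^2$. The derivatives of $\Lambda$ are polynomials in the tilted posterior moments. By Jensen's inequality, a moment of order $j$ is bounded in absolute value by $\E[|Y|^je^\zeta|D]\,\E[e^\zeta|D]$. This bound lies in any prescribed $L^q$, $q<\infty$, once $\delta$ is small.

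\emph{Step 1: three identities.} Let $k_j(t)$ be the $j$th derivative of $\log\E[e^{tY_1}|D_1]$, that is, the $j$th cumulant of the tilted posterior. Define
\[
a(t)=\E[k_1k_3],\qquad b(t)=\E[k_2^2],\qquad c(t)=\E[k_1^2k_2].
\]
First, (P) at $A=0$ gives $\E k_j(t)=\E[Y_1k_j(t)]=0$ for $j\ge3$. Since $k_1(0)=\E[Y_1|D_1]$, we obtain
\begin{equation}
\E[k_1(0)k_5(0)]=0.\label{c1}
\end{equation}
Second, take $Y^TAY=\theta Y_1^2$ and differentiate once at $\theta=0$. Then $\E[k_2+k_1^2]$ is a polynomial in $t$ of degree at most two. Its second derivative is $2(a+b)$, so
\begin{equation}
a(t)+b(t)=c_0\quad\text{for a constant }c_0.\label{c2}
\end{equation}
Third, take $Y^TAY=\theta Y_1Y_2$ and differentiate four times at $\theta=0$. The derivative of $\Lambda$ is the fourth cumulant of $Y_1Y_2$ under the tilted posterior, in which $Y_1$ and $Y_2$ are independent. For independent variables, the Leonov--Shiryaev formula \cite{ls} reads
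\[
\kappa_4(Y_1Y_2)=\sum_{\pi,\sigma}\ \prod_{B\in\pi}\kappa_{|B|}(Y_1)\prod_{B\in\sigma}\kappa_{|B|}(Y_2).
\]
Here $\kappa_j$ is the $j$th cumulant, and the sum is over pairs of partitions of $\{1,2,3,4\}$ whose join has one block.

Take the expectation over the independent outputs $D_1,D_2$. Terms with a block of size four vanish, because $\E k_4=0$. Listed by block sizes, the other pairs are $12$ of type $(31,31)$, $6$ of type $(22,22)$, and $12$ of each of the types $(31,22)$, $(31,211)$, $(22,211)$ and their mirror images. Writing $a_i,b_i,c_i$ for the values at $\tau_i$, $i=1,2$, the expectation is
\begin{align*}
&12a_1a_2+6b_1b_2+12(a_1b_2+b_1a_2)+12(a_1+b_1)c_2+12c_1(a_2+b_2)\\
&\qquad=12c_0^2-6b_1b_2+12c_0(c_1+c_2).
\end{align*}
By (P), this is a polynomial of degree at most two in $(\tau_1,\tau_2)$. Applying $\partial_{\tau_1}^2\partial_{\tau_2}^2$ gives $b''(\tau_1)b''(\tau_2)=0$, and hence
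\begin{equation}
b''\equiv0.\label{c3}
\end{equation}

\emph{Step 2: the posterior is Gaussian.} By \eqref{c2} and \eqref{c3},
\[
0=\tfrac12b''=\E[k_3^2+k_2k_4],\qquad 0=a''=\E[k_3^2+2k_2k_4+k_1k_5].
\]
At $t=0$, these equations and \eqref{c1} force $\E[k_3(0)^2]=0$. This holds for every $\mu$. The posterior for mean $\mu$ is the posterior for mean zero tilted by $e^{\mu y}$, and the output laws are mutually absolutely continuous.

From now on take $\mu=0$. We have shown that, almost surely, $k_3(t)=0$ for all rational $t$, and thus for all $t$. The posterior of $Y_1$ is therefore $\No(\hat Y,C)$, for some functions $\hat Y$ and $C\ge0$ of $D_1$.

\emph{Step 3: the variance is independent of the input.} Take $Y^TAY=-\theta Y_1^2/2$ with $\theta>0$. The coefficient of $\tau_1^2$ in $\Lambda$ is $C/(2(1+\theta C))$. By (P), $\E[(1+\theta C)^{-1}|Y_1]$ is almost surely constant for every rational $\theta>0$. The Stieltjes transform determines a law on $[0,\infty)$, so $C$ is independent of $Y_1$.

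Given $C$, the standard Gaussian $Y_1$ is the sum of $\hat Y$ and an independent $\No(0,C)$ variable. Dividing characteristic functions gives $C\le1$ and $\hat Y\sim\No(0,1-C)$. Consequently
\[
\hat Y=(1-C)Y_1+\sqrt{C(1-C)}\,Z,
\]
with $Z\sim\No(0,1)$ independent of $(Y_1,C)$. The posterior depends only on $(C,\hat Y)$, so $Y_1-(C,\hat Y)-D_1$. Thus $w$ is equivalent to the channel with output $(C,\hat Y)$, which is equivalent to \eqref{scalar} with $\eta=1-C$. Theorem \ref{list} is proved.

\subsection{Particular Channels}\label{s:ex}

\begin{proof}[Proof of Corollary \ref{fad}]
The stated bound on $R_0$ is $I(D_x,D_y;V|U)$ for the construction \eqref{constr}, evaluated conditionally on $(H,G)$.

If $\Sigma$ is singular, subtract the conditional means given $U$, and choose coordinates $\bar X,\bar Y$ on the supports of the two remainders. The rates become $I(X;U)+I(\bar X;U,V)$ and $I(\bar D_x,\bar D_y;U,V)$, where $\bar D_x,\bar D_y$ are fading disclosures of $\bar X,\bar Y$. If $(\bar X,\bar Y)$ has singular covariance, then $I(\bar X;\bar Y)=\infty$ and both regions are empty. Otherwise, apply Sections \ref{s:ach} and \ref{s:conv} to $(\bar X,\bar Y)$, with constant public variable and auxiliary $(U,V)$. Those sections do not need the two dimensions to be equal, and the resulting Gaussian auxiliary can be taken, together with $(\bar X,\bar Y)$, independent of $U$.
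\end{proof}

\begin{proof}[Proof of Proposition \ref{ex}]
(i) Suppose that \eqref{quad} holds for one $K$. Then $\Delta_K(m',0)-\Delta_K(m',m)=m^TJ_Km'-\frac12m^TJ_Km$ is the mean of the fixed function $\log r_m$ on a finite set. It is therefore bounded in $m'$. So $J_K=0$, and the channel is useless.

(ii) Gaussian noise gives a fading channel, up to a known shift. Conversely, let the channel be quadratic. Let $p_s$ be the density of $N+\sqrt sZ$, with $Z\sim\No(0,I)$ independent of $N$, and put $\Xi=N+Z$. Then
\[
\tfrac12t^TJ_It=\E\log\frac{p_1(\Xi)}{p_1(\Xi+t)}\qquad(t\in\R^d).
\]
Here $J_I\succ0$, since no probability law is invariant under a nonzero translation. The function $\log p_1+|\cdot|^2/2$ is convex, and $\nabla\log p_1(\Xi)=-\E[Z|\Xi]$. The integrand is thus at most $|t|\,|\E[Z|\Xi]|+|t|^2/2$. It is also at most $-\log\Pr[|N-t|\le1]+(|\Xi|+1)^2/2$.

Divide by $|t|^2$. The first bound justifies the reverse Fatou lemma along any sequence with $|t|\to\infty$, and the second then gives
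\[
\liminf_{|t|\to\infty}\frac{-\log\Pr[|N-t|\le1]}{|t|^2}\ge\tfrac12\lambda_{\min}(J_I)>0.
\]
So $N$ has all exponential moments.

Let $N'$ be an independent copy of $N$. By Lemma \ref{point} with $K=sI$, the function $m\mapsto\E\log p_s(N'+m)$ is a polynomial of degree at most two. Substituting $m=s\tau$, the same is true of
\[
\tau\longmapsto\E\log\E\big[e^{\tau^T(N-N')-|N-N'|^2/(2s)}\,\big|\,N'\big].
\]
As $s\to\infty$, this increases to the finite limit $\log\E e^{\tau^TN}-\tau^T\E N$. The limit is again such a polynomial, so $N$ is Gaussian.

(iii) On symmetric $3\times3$ matrices $S$, let $\Omega=\det\big(\frac{1+\delta_{ij}}2\frac\partial{\partial S_{ij}}\big)$. The symmetric Cayley identity \cite{css} states that
\[
\Omega(\det S)^z=z(z+\tfrac12)(z+1)(\det S)^{z-1}.
\]
Applying it twice produces a factor $z^2$. Differentiating at $z=0$ then gives $\Omega^2\log\det S=0$ for $S\succ0$.

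Take a nonzero smooth $\psi$ with compact support in $\{S\succ I\}$, and let $\omega=\Omega^2\psi$. Then $\int\omega=0$, and $\omega\ne0$ by taking Fourier transforms. Integration by parts gives $\int\omega(S)\log\det(I+KS)\,dS=0$ for all $K\succ0$. Differentiating in $K$ gives $\int\omega(S)(K+S^{-1})^{-1}dS=0$. Let $\omega_+$ and $\omega_-$ be the positive and negative parts of $\omega$, normalized to be densities. The matrix $(K+S^{-1})^{-1}$ has the same mean $J_K$ under both.

On input $y$, the channel first forms $D'=y+Z'$. It draws $S$ from $\omega_+$ if the first coordinate of $D'$ is positive, and from $\omega_-$ otherwise. It outputs $(D',S,(S-I)^{1/2}y+Z'')$, where $Z',Z''$ are independent standard Gaussian vectors. The log-likelihood is quadratic in $y$, with Hessian $-S$. Hence $\log r_m$ is quadratic in $m$, with Hessian $-(K+S^{-1})^{-1}$. It follows that $m\mapsto\Delta_K(m',m)$ is a quadratic polynomial with Hessian $J_K$. It is nonnegative and vanishes at $m'$, so \eqref{quad} holds.

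For the input $\No(0,I)$, the posterior covariance is $(I+S)^{-1}$. It is not independent of the input, because $\Pr[\omega(S)>0\,|\,Y=y]$ is strictly increasing in $y_1$. For a fading channel, the posterior covariance is independent of the input. Equivalent channels give the same joint law of the input and its posterior, so this channel is not equivalent to a fading channel.
\end{proof}

\begin{proof}[Proof of Corollary \ref{quant}]
Suppose that $V_a$ minimizes $L_\lambda$ for some $\lambda\ge0$. The left side of \eqref{bal} is a multiple of $(v-v')^2$, so $W_y$ satisfies \eqref{quad} at $K=1-\rho^2/a$. The proof of Proposition \ref{ex}(i) used only one $K$, and it shows that $W_y$ is useless, a contradiction.

Nor does $V_a$ minimize $R$, since $a>\rho^2$. The region $\cR$ is convex by time sharing, and we have shown that no supporting line passes through the rate pair of $V_a$. That pair is therefore interior to $\cR$, so both rates can be lowered.

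A Gaussian $V$ with smaller $R$ has $\operatorname{Var}(\E[X|V])<a$. By the Cauchy--Schwarz inequality, $\operatorname{Var}(\E[Y|V])>\rho^2/a$. Since $\Gamma_y$ is nonincreasing, its key rate is at least that of $V_a$.
\end{proof}

\end{document}
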